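# Nonlinear Granger causality can escape the curse of dimensionality: smoothness thresholds under Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust Granger causality test of Hui, Liu and Song (2025) models the lagged cause, given $q$ lags of the response, as a Gaussian mixture. It needs both nuisance estimators to converge faster than $n^{-1/4}$, so its smoothness requirement grows with $q$. We ask how far this requirement can be lowered for geometrically mixing series with fixed lag orders, a $\beta$-Hölder autoregression and $\gamma$-Hölder mixture parameters. The answer depends on the shape of the causal effect.

For a regular mixture with a known number of components, a polynomial effect of degree $k$ is detectable at the rate $n^{-1/2}$ if $\beta+\lceil k/2\rceil\gamma>q/2$. If the inequality is reversed and one lag of the cause is tested, every test is slower by a power of $n$ in the worst case. Sinusoidal, kinked and threshold effects are detectable at the rate $n^{-1/2}$ for every $q$ and all $\beta,\gamma>0$, by a test that does not know the shape.

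For one lag of the cause, we also treat irregular mixtures with bounded means and with variances bounded away from zero and infinity. If the number of components is bounded, sinusoids are detectable at the rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$. If it is unbounded and $\beta+\gamma<q/2$, no effect is detectable at the rate $n^{-1/2}$, and the effect $x^s\mathbb 1\{x>0\}$, $s=0,1,\dots$, has minimax detection rate $n^{-1/2}(\log n)^{(2s+1)/4}$.

## 1 Introduction

Flexible learners are now a common tool for removing nuisance functions in econometric inference. Granger causality (Granger, 1969) is a natural application, because a test must adjust for many lags of the response and kernel methods such as that of Nishiyama et al. (2011) deteriorate as lags are added. Recent tests based on nonparametric adjustment include those of Shi and Shah (2026) and Tian, Waterbury and Düker (2026). Without restrictions on the nuisance functions, no valid conditional independence test has power (Shah and Peters, 2020).

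Hui, Liu and Song (2025), hereafter HLS, fit the autoregression by a neural network. They fit the conditional law of the lagged cause by a mixture density network, following Bishop (1994) and Zhou et al. (2023). Their doubly robust statistic is designed to have local power at the rate $n^{-1/2}$ when both fits converge faster than $n^{-1/4}$. With $q$ lags, their bound for the first network gives this rate only when the autoregression has smoothness $\beta>q$.

The known limits for independent data suggest that a condition of this type cannot be avoided. For the expected conditional covariance with nuisance smoothness $\beta$ and $\gamma$, the root-$n$ threshold is $\beta+\gamma=q/2$ (Robins et al., 2008, 2009; Liu et al., 2017). For a linear effect, independent non-Gaussian treatment noise allows higher-order robustness, whereas Gaussian noise is a barrier (Mackey, Syrgkanis and Zadik, 2018). Jin, Mackey and Syrgkanis (2025) show that under Gaussian noise the doubly robust product rate is optimal for black-box learners, up to logarithms.

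We show that under the mixture model of HLS the threshold depends on the shape of the effect, and that linear effects are among the hardest. Unresolved variation in the past of the response moves both the autoregression and the mixture parameters. This creates spurious causality, but only along derivatives of the mixture density, and derivatives of higher order enter with smaller coefficients. An effect that takes $r$ derivatives to imitate has the threshold $\beta+r\gamma=q/2$. An effect that no finite number of derivatives can imitate has no threshold.

The table summarizes the minimax detection rates for one lag of the cause, under the assumptions of Appendix A. "Slower" means slower than $n^{-1/2}$ by a power of $n$.

| Effect | Regular mixture | Unbounded number of components, $\beta+\gamma<q/2$ |
|---|---|---|
| Polynomial of degree $k$ | $n^{-1/2}$ if $\beta+\lceil k/2\rceil\gamma>q/2$; slower if $<$ | slower |
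| Sinusoid | $n^{-1/2}$ for all $\beta,\gamma,q$ | slower |
| $x^s\mathbb 1\{x>0\}$ | $n^{-1/2}$ for all $\beta,\gamma,q$ | $n^{-1/2}(\log n)^{(2s+1)/4}$ |

For example, take ten lags of the response, $\beta=\gamma=2$ and a regular mixture. No test has uniform root-$n$ power against $X_{t-1}$ or $X_{t-1}^2$. A single test has such power against each of $X_{t-1}^3$, $\sin X_{t-1}$ and $|X_{t-1}|$. The last is the classical shape of the price–volume relation (Karpoff, 1987).

Several of our tools are borrowed.

- Projecting away higher derivatives of a likelihood goes back to Small and McLeish (1989) and Waterman and Lindsay (1996); see Bonhomme, Jochmans and Weidner (2024, 2026) for recent developments.
- We train the two nuisances on separate data, as in Newey and Robins (2018), and remove bias by the Taylor scheme of Koltchinskii and Li (2023).
- The lower bounds combine the many-cell priors of Robins et al. (2009) with moment matching, which Jin et al. (2025) also use.
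- Eckles et al. (2020) use Gaussian noise to separate a threshold effect from latent confounding. That idea underlies Theorem 4(a).

To our knowledge, the shape-dependent thresholds, their lower bounds and the exact logarithmic rates are new.

Section 2 states the hypotheses and constructs the statistic. Section 3 gives the results and Section 4 concludes. The assumptions and proofs are in the Appendix.

## 2 Hypotheses and test statistic

We observe a strictly stationary series $(X_t,Y_t)$, $t=1,\dots,n$, with natural filtration $\mathcal F_t$. For fixed $p$ and $q$, put $V_t=(Y_{t-1},\dots,Y_{t-q})$ and $Z_t=(X_{t-1},\dots,X_{t-p})$. The model is
$$
Y_t=m(V_t)+\theta\Delta(Z_t)+\varepsilon_t,\qquad \mathbb E(\varepsilon_t\mid\mathcal F_{t-1})=0. \tag{1}
$$
The direction $\Delta$ is a fixed Borel function of polynomial growth. Non-causality in mean is $\mathrm H_0:\theta=0$.

Assumption 1 asks for geometric mixing and sub-Gaussian errors. On $I=[0,1]^q$, it asks that $m$ be $\beta$-Hölder and that the density $\pi$ of $V_t$ be bounded above and below. Assumption 2 models the law of $Z_t$ given $V_t=v\in I$ by
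$$
f_{\eta(v)},\qquad f_\eta=\sum_{g=1}^G\alpha_gN_g .
$$
Here the $N_g$ are Gaussian densities, and $\eta$ collects the weights, means and covariances, which are $\gamma$-Hölder in $v$. The assumption has three versions:

- **(R)** a regular mixture with known $G$;
- **(O)** a possibly overfitted mixture with bounded $G$;
- **(U)** a mixture with unbounded $G$.

Write $\mathcal P(\theta)$ for the laws satisfying (1) and the assumptions.

We call $\Delta$ *detectable at rate $\rho_n$* if for each $\alpha\in(0,1)$ there are a constant $C$ and tests with the following two properties. Their size over $\mathcal P(0)$ is asymptotically at most $\alpha$. Their minimum power over $\mathcal P(\theta_n)$ is asymptotically at least $1-\alpha$ whenever $C\rho_n\le|\theta_n|\to0$.

We call $\Delta$ *undetectable along $\theta_n$* if every sequence of tests $\phi_n$ satisfies
$$
\limsup_n\Big\{\inf_{\mathcal P(\theta_n)}\mathbb E\phi_n-\sup_{\mathcal P(0)}\mathbb E\phi_n\Big\}\le0 .
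$$

Let $T_0(\eta)$ be the space of constants, and for $r\ge1$ let
$$
T_r(\eta)=\Big\{\sum_{g=1}^G A_gN_g/f_\eta:\ A_g\text{ a polynomial of degree at most }2r\Big\}. \tag{2}
$$
Fix $r\ge1$, and let $\Pi_\eta$ be the projection onto $T_{r-1}(\eta)$ in $L_2(f_\eta)$. Our instrument is
$$
\psi_\nu(z;\eta)=e^{i\nu^\top z}-(\Pi_\eta e^{i\nu^\top\cdot})(z).
$$
For $r=1$, this subtracts the conditional characteristic function, as HLS do. For a scalar Gaussian, it removes the Hermite components of degree at most $2r-2$.

Let $\mathcal W\subset\mathbb R^{q+p}$ be a compact rectangle with nonempty interior. Let $\mathbb H$ be a complex $L_2$-Sobolev space on $\mathcal W$ of order above $(p+q)/2$, viewed as a real Hilbert space. Its norm $\|\cdot\|$ dominates the supremum norm up to a constant. Define $\Psi_t\in\mathbb H$ by
$$
\Psi_t(\mu,\nu)=\mathbb 1_I(V_t)e^{i\mu^\top V_t}\psi_\nu(Z_t;\eta(V_t)).
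$$
Put $n_0=\lceil n/\log n\rceil$ and $n_2=n-2n_0$. The oracle process and the shift function are
$$
S_n=n_2^{-1/2}\sum_{t>2n_0}\varepsilon_t\Psi_t,
$$
$$
Q(\mu,\nu)=\int_I\int e^{i\mu^\top v+i\nu^\top z}(\Delta-\Pi_{\eta(v)}\Delta)(z)f_{\eta(v)}(z)\pi(v)\,dz\,dv .
$$

Lemma 2 below expresses the instrument as a smooth function $\Psi(z,v;x)$ of the conditional mean $x$ of a bounded feature vector $\chi(Z_t)$. To estimate such a function with very small bias, we use
$$
\widetilde F=\sum_{j=0}^k\frac1{j!}F^{(j)}(\widehat M_0)\big[\widehat M_1-\widehat M_0,\dots,\widehat M_j-\widehat M_0\big], \tag{3}
$$
where $\widehat M_0,\dots,\widehat M_k$ are averages over separate blocks.

**Algorithm 1.** Choose $\epsilon\in(0,1)$ with $(1-\epsilon)(\beta+r\gamma)>q/2$. Put
$$
1/h=\lceil n^{(1-\epsilon)/q}\rceil,\qquad K=h^{-q},\qquad N=\lfloor n/(K\log^4n)\rfloor,\qquad k=\lceil4/\epsilon\rceil .
$$

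**Step 1.** Divide $I$ into $K$ cells of side $h$. The training times are the multiples of $\lceil\log^2n\rceil$ up to $n_0$. For each cell, split the first $2(k+1)N$ training times at which $V_t$ lies in the cell into blocks of size $N$. If some cell has too few, set the statistic to zero.

**Step 2.** Let $\mathsf P(v)$ list the monomials of degree at most $\lceil\beta\vee\gamma\rceil$, in coordinates that rescale the cell of $v$ to the unit cube. In each block, average
$$
\Phi_t=\big(\mathsf P(V_t)\mathsf P(V_t)^\top,\ \mathsf P(V_t)Y_t,\ \chi(Z_t)\mathsf P(V_t)^\top\big).
$$

**Step 3.** The cell means of $\mathsf P\mathsf P^\top$ lie in a known compact set of positive definite matrices. Let $\iota$ be a smooth, compactly supported map that equals the matrix inverse on this set. For $M=(\Gamma,M',M'')$, put
$$
F_v(M)=\mathsf P(v)^\top\iota(\Gamma)M',\qquad F_{z,v}(M)=\Psi\big(z,v;M''\iota(\Gamma)\mathsf P(v)\big).
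$$
Apply (3) to $F_v$ with the first $k+1$ blocks of the cell of $v$ to get $\widetilde m(v)$. Apply it to $F_{z,v}$ with the other blocks to get $\widetilde\Psi(z,v)$.

**Step 4.** Compute
$$
\widehat D_t=\mathbb 1_I(V_t)\{Y_t-\widetilde m(V_t)\}\widetilde\Psi(Z_t,V_t),\qquad \widehat S_n=n_2^{-1/2}\sum_{t>2n_0}\widehat D_t .
$$
Reject for large values of $\mathrm{KS}_n=\sup_{\mathcal W}|\widehat S_n|$.

The algorithm does not use $\Delta$.

## 3 Theory

### 3.1 The projection and its estimation

**Lemma 1.** *Let $\eta$ have positive weights and distinct components.*

*(i) The polynomials in (2) are unique, and $f_\eta T_r(\eta)$ is the span of the derivatives $\partial_\eta^{\mathbf j}f_\eta$ with $|\mathbf j|\le r$.*

*(ii) A polynomial of degree $k$ belongs to $T_r(\eta)$ if and only if $k\le2r$.*

*(iii) No $T_r(\eta)$ contains a nonconstant finite sum of sinusoids, or a function that is not almost everywhere equal to a real analytic function.*

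**Lemma 2.** *Let $\Theta$ be as in Assumption 2(R). There are a finite vector $\chi(z)$ of sines and cosines, with $\tau(\eta)=\int\chi f_\eta$, and an $\mathbb H$-valued function $\Psi(z,v;x)$ such that for $v\in I$ and $\eta\in\Theta$:*

*(i) $\Psi(z,v;\tau(\eta))$ is the function $(\mu,\nu)\mapsto e^{i\mu^\top v}\psi_\nu(z;\eta)$;*

*(ii) for each $j\ge0$, the $j$th derivative of $\Psi$ in $x$ has norm at most $C_j(1+|z|)^{C_j}$;*

*(iii) $\|\int\Psi(z,v;x)f_\eta(z)\,dz\|\le C|x-\tau(\eta)|^r$ for all $x$.*

**Lemma 3.** *Let $\widehat M_0,\dots,\widehat M_k$ be independent averages of $N$ i.i.d. vectors with mean $M$ and bounded moments of every order. Let $F$ be a smooth Hilbert-valued map with $\|F^{(j)}(x)\|\le D(1+|x|)^{k+2}$ for $j\le k+1$. Then, for each $l\ge1$,*
$$
\|\mathbb E\widetilde F-F(M)\|\le CDN^{-(k+1)/2},\qquad \big(\mathbb E\|\widetilde F-F(M)\|^l\big)^{1/l}\le C_lDN^{-1/2}.
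$$

### 3.2 Null distribution and local power

**Theorem 1.** *Suppose Assumptions 1 and 2(R) hold, and let $r\ge1$ satisfy $\beta+r\gamma>q/2$. For every $\theta_n\to0$ and every sequence of laws in $\mathcal P(\theta_n)$,*
$$
\|\widehat S_n-S_n-\sqrt n\,\theta_nQ\|=o_p(1+\sqrt n|\theta_n|),\qquad \mathbb E\|S_n\|^2\le C .
$$
*If $\Delta\notin T_{r-1}(\eta)$ for all $\eta\in\Theta$, then $\sup_{\mathcal W}|Q|$ is bounded away from zero over the model, and $\mathrm{KS}_n$ detects $\Delta$ at the rate $n^{-1/2}$.*

The multiplier bootstrap used by HLS remains valid. Let $\widehat S_n^*=n_2^{-1/2}\sum_{t>2n_0}\xi_t\widehat D_t$, with independent standard normal $\xi_t$.

**Corollary 1.** *Under the conditions of Theorem 1, fix a law in $\mathcal P(0)$. Then $\widehat S_n$ converges weakly in $\mathbb H$ to the centered Gaussian element with the covariance of $\varepsilon_t\Psi_t$. The conditional law of $\widehat S_n^*$ converges weakly in probability to the same limit.*

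### 3.3 Lower bound

The projection gives up the directions in $T_{r-1}$. The next theorem shows when a direction is lost to every test.

**Theorem 2.** *Let $p=1$, and suppose Assumptions 1 and 2(R) hold with $B$ sufficiently large. Let $\Delta\in T_r(\eta_0)$ for some $r\ge1$ and some interior point $\eta_0$ of $\Theta$. If $\beta+r\gamma<q/2$, there is $c>0$ such that $\Delta$ is undetectable along every sequence with $|\theta_n|\le n^{-1/2+c}$.*

The processes used in the proof are Markov and finitely dependent. They satisfy the smoothness conditions and the exact mixture model on all of $\mathbb R^q$.

Theorems 1 and 2 and Lemma 1 give the following.

**Corollary 2.** *Suppose Assumptions 1 and 2(R) hold.*

*(a) A polynomial of degree $k\ge1$ is detectable at the rate $n^{-1/2}$ if $\beta+\lceil k/2\rceil\gamma>q/2$. If the inequality is reversed, $p=1$, $\Theta$ has nonempty interior and $B$ is large, it is undetectable along $n^{-1/2+c}$ for some $c>0$.*

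*(b) The functions in Lemma 1(iii) are detectable at the rate $n^{-1/2}$ for all $p,q$ and all $\beta,\gamma>0$.*

For $p=1$, run Algorithm 1 with the smallest $r\ge1$ such that $\beta+r\gamma>q/2$. This one test then detects at the root-$n$ rate every direction that any test can. The only possible exceptions are the equality $\beta+(r-1)\gamma=q/2$ and directions that belong to $T_{r-1}(\eta)$ only at boundary points of $\Theta$.

In the simulations of HLS, the effect shapes in designs P1 and P3 fall under part (b). The quadratic shape in P2 falls under part (a), with the same threshold as a linear effect.

### 3.4 Overfitted and unbounded mixtures

HLS suggest ten components for designs in which the cause is Gaussian, and their theory lets the number of components grow. The two situations have different limits.

**Theorem 3.** *Let $p=1$, and suppose Assumptions 1 and 2(O) hold. For all $q$, $G$ and $\beta,\gamma,\epsilon>0$, a nonconstant sinusoid is detectable at the rate $n^{-1/2+\epsilon}$.*

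Let $\varphi$ be the standard normal density. Let $d_k(\Delta)$ be the distance in $L_2(\varphi)$ from $\Delta$ to the polynomials of degree at most $k$.

**Theorem 4.** *Let $p=1$, and suppose Assumptions 1 and 2(U) hold. For an integer $s\ge0$, put $\Delta_s(z)=z^s\mathbb 1\{z>0\}$ and $\rho_n=n^{-1/2}(\log n)^{(2s+1)/4}$.*

*(a) For all $q$ and $\beta,\gamma>0$, $\Delta_s$ is detectable at the rate $\rho_n$.*

*(b) If $\beta+\gamma<q/2$ and $B$ is sufficiently large, there are $c_1,c_2>0$ such that any $\Delta$ is undetectable along $\theta_n$ whenever*
$$
\sqrt n\,|\theta_n|\,\{d_{\lfloor c_1\log n\rfloor}(\Delta)+n^{-c_2}\}\to0 .
$$
*In particular, no direction is detectable at the rate $n^{-1/2}$. Polynomials and sinusoids are undetectable along $n^{-1/2+c}$ for some $c>0$. The direction $\Delta_s$ is undetectable along every $\theta_n=o(\rho_n)$.*

The test in (a) fits no mixture. It uses frequencies of order $\sqrt{\log n}$, at which every admissible conditional characteristic function is negligible. The laws in (b) have only $O(\log^2n)$ components.

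## 4 Conclusion

Under a regular Gaussian mixture model for the cause, the number of lags limits root-$n$ testing only for effects that finitely many derivatives of the mixture can imitate. With an unbounded number of components and $\beta+\gamma<q/2$, sinusoids lose their advantage, while kinks and thresholds keep it up to a logarithmic factor.

We have not settled the equality case $\beta+r\gamma=q/2$, the exact exponent below the threshold, or whether $\epsilon$ can be removed from Theorem 3. The lower bounds concern one lag of the cause. Throughout, $q$ is fixed and the constants depend on it. Algorithm 1 uses sample splitting and is meant to establish what is attainable; we make no claim about its performance in small samples.

## References

Berbee, H. (1979). *Random Walks with Stationary Increments and Renewal Theory.* Mathematisch Centrum.

Bishop, C. (1994). Mixture density networks. Technical report, Aston University.

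Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Granger, C. (1969). Investigating causal relations by econometric models and cross-spectral methods. *Econometrica* 37.

Hui, Y., Liu, C. and Song, X. (2025). Deep learning based doubly robust test for Granger causality. arXiv:2509.15798, version of September 2025.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Karpoff, J. (1987). The relation between price changes and trading volume: a survey. *J. Financial and Quantitative Analysis* 22.

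Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Liu, L., Mukherjee, R., Newey, W. and Robins, J. (2017). Semiparametric efficient empirical higher order influence function estimators. Preprint.

Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. arXiv:1711.00342.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Nishiyama, Y., Hitomi, K., Kawasaki, Y. and Jeong, K. (2011). A consistent nonparametric test for nonlinear causality. *J. Econometrics* 165.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic J. Statistics* 3.

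Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48.

Shi, J. and Shah, R. (2026). Conditional independence testing in time series. arXiv:2609.20772.

Small, C. and McLeish, D. (1989). Projection as a method for increasing sensitivity and eliminating nuisance parameters. *Biometrika* 76.

Tian, Y., Waterbury, A. and Düker, M.-C. (2026). RKHS-based inference for nonlinear Granger causality via conditional centering. arXiv:2609.22007.

Waterman, R. and Lindsay, B. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83.

Zhou, Y., Shi, C., Li, L. and Yao, Q. (2023). Testing for the Markov property in time series via deep conditional generative learning. *J. Roy. Statist. Soc. B* 85.

# Appendix

Constants $c,C$ may depend on $\Delta$, on the fixed quantities in the assumptions and on fixed tuning parameters. They do not depend on $n$ or on the law.

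## A Assumptions

Fix $B>1$ and $\beta,\gamma>0$. Let $C^s(B)$ be the Hölder ball of order $s$ and radius $B$ on $I$. For integer $s$, this means that the derivatives of order $s-1$ are Lipschitz.

**Assumption 1.**

(i) The absolute regularity coefficients of $(X_t,Y_t)$ satisfy $\mathfrak b(l)\le Be^{-l/B}$.

(ii) $\mathbb E\{\exp(\varepsilon_t^2/B)\mid\mathcal F_{t-1}\}\le2$.

(iii) $1/B\le\pi\le B$ on $I$, and $m\in C^\beta(B)$.

**Assumption 2.** Let $f(z\mid v)$ be the density of $Z_t$ given $V_t=v\in I$. There is a map $\eta(\cdot)$, with coordinates in $C^\gamma(B)$, for which one of the following holds.

**(R)** $G$ is known and $\eta(v)$ lies in a known compact set $\Theta$. The coordinates of $\eta$ are $G-1$ weights, the means and the covariances. On an open neighborhood of $\Theta$, the weights are positive, the components are distinct, and $\eta\mapsto f_\eta$ is one-to-one. Moreover,
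$$
\int|f(z\mid v)-f_{\eta(v)}(z)|e^{|z|}\,dz\le B|\theta| .
$$

**(O)** $p=1$ and $f(\cdot\mid v)=f_{\eta(v)}$, with $G$ fixed. The means lie in $[-B,B]$ and the variances in $[1/B,B]$. Weights may vanish and components may coincide.

**(U)** As in (O), but $G$ is any finite number and may depend on the law.

In (R), the mixture is exact under the null, and an alternative may perturb it by $O(\theta)$. The lower bounds do not use this freedom.

## B Proofs of lemmas

### B.1 Lemma 1

For almost every direction $u$, the quadratics $t\mapsto\log N_g(tu)$ have nonconstant differences. The densities $N_g(tu)$ are then strictly ordered as $t\to\infty$, with ratios that vanish at least exponentially. If $\sum_gA_gN_g=0$, comparing dominant terms in turn gives $A_g(tu)\equiv0$ for every $g$. Hence $A_g=0$, which proves uniqueness.

The case $r=0$ of the span statement is trivial, so let $r\ge1$. A derivative of $N_g$ in its mean is a first derivative in $z$, up to sign. A derivative in a covariance entry is a nonzero multiple of a second derivative in $z$. Thus the derivatives of orders $1,\dots,r$ in the parameters of $N_g$ span its $z$-derivatives of orders $1,\dots,2r$. Also, $f_\eta$ and its derivatives in the weights span $N_1,\dots,N_G$. All remaining mixed derivatives lie in the span of these functions. This proves (i).

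Part (ii) follows from uniqueness, because $\Delta f_\eta=\sum_g\alpha_g\Delta N_g$.

Members of $T_r(\eta)$ are real analytic. Along almost every ray, a member differs from a polynomial by $o(1)$. If it is a finite sum of sinusoids, it is bounded, so it converges along these rays. It is therefore constant on them, and hence constant everywhere. This proves (iii). ∎

### B.2 Lemma 2

Take a compact neighborhood $\Theta'$ of $\Theta$ inside the open set of Assumption 2(R). By the uniqueness in Lemma 1, the derivative of $f_\eta$ in a nonzero direction is not the zero function. By compactness, finitely many values of the characteristic function give a map with injective differential on $\Theta'$. This map separates all sufficiently close pairs of points. Finitely many further frequencies separate the remaining compact set of pairs. Let $\chi$ collect the corresponding sines and cosines.

Then $\tau$ embeds a neighborhood of $\Theta$. A tubular neighborhood gives a smooth map $\varrho$, defined near $\tau(\Theta)$, with $\varrho(\tau(\eta))=\eta$ on $\Theta$. Define $\Psi(z,v;x)$ as $e^{i\mu^\top v}\psi_\nu(z;\varrho(x))$ times a smooth cutoff in $x$ that equals one near $\tau(\Theta)$ and is compactly supported in the domain of $\varrho$. This gives (i).

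For $r\ge2$, the functions $z^{\mathbf j}N_g/f_\eta$ with $|\mathbf j|\le2r-2$ form a basis of $T_{r-1}(\eta)$. For $r=1$, use the constant function. Each derivative of a basis function in $\eta$ is a polynomial in $z$ and in the bounded ratios $N_g/f_\eta$, with smooth coefficients. The Gram matrix is smooth and invertible. This gives (ii).

By Lemma 1(i), $\Psi(z,v;x)$ integrates to zero against all derivatives of $f_{\eta'}$ of order below $r$ at $\eta'=\varrho(x)$. When $x$ is near $\tau(\eta)$, we have $|\varrho(x)-\eta|\le C|x-\tau(\eta)|$. Taylor expansion of $f_\eta$ at $\varrho(x)$ then gives (iii). For all other $x$, (iii) follows from (ii). ∎

### B.3 Lemma 3

Given $\widehat M_0$, the mean of $\widetilde F$ is the Taylor polynomial of $F$ of order $k$ at $\widehat M_0$, evaluated at $M$. The remainder is at most $CD(1+|\widehat M_0|)^{k+2}|\widehat M_0-M|^{k+1}$. Every $L_l$ norm of $\widehat M_j-M$ is $O(N^{-1/2})$. Hölder's inequality gives the first bound.

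The second bound follows in the same way, applied to $F(\widehat M_0)-F(M)$ and to the terms with $j\ge1$. ∎

### B.4 A variance bound

We use the coupling lemma of Berbee (1979). If two random elements have absolute regularity coefficient $\mathfrak b$, the second has a copy that is independent of the first and differs from the original with probability $\mathfrak b$.

**Lemma 4.** *Under Assumption 1(i), if $R_t$ is a fixed Hilbert-valued function of $(Y_t,Z_t,V_t)$, then*
$$
\mathbb E\Big\|\sum_{t=1}^n(R_t-\mathbb ER_t)\Big\|^2\le Cn\,(\mathbb E\|R_1\|^4)^{1/2}.
$$

*Proof.* Center $R_t$. For $l>p+q$, take a copy $R_l^*$ of $R_l$ that is independent of $R_0$, as above. Hölder's inequality gives
$$
|\mathbb E\langle R_0,R_l\rangle|=|\mathbb E\langle R_0,R_l-R_l^*\rangle|\le2\,\mathfrak b(l-p-q)^{1/2}(\mathbb E\|R_0\|^4)^{1/2}.
$$
Use Cauchy–Schwarz for the other lags, and sum over $l$. ∎

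### B.5 Two priors on time series

Let $p=1$ and fix $\epsilon>0$. In this construction, put
$$
1/h=\lceil n^{(1+\epsilon)/q}\rceil,\qquad \ell=hn^{-\epsilon},\qquad a=\ell^\beta,\qquad\delta=\ell^\gamma .
$$
Divide $[0,1)^q$ into cells of side $h$, and let $c(v)$ be the cell containing $v$ modulo one. Choose a smooth $h$-periodic function $b$ with values in $[0,1]$ such that:

- $b$ vanishes near the cell boundaries;
- $b=1$ on all but a fraction $Cn^{-\epsilon}$ of each cell;
- the derivatives of $b$ of order $j$ are $O(\ell^{-j})$.

For any coefficients $|x_c|\le1$, the function $\ell^sb(v)x_{c(v)}$ then has bounded $C^s$ norm.

Let $\mathcal A$ be a finite set, and let $w:\mathcal A\to[-1/2,1/2]$. Let $f_{\lambda,b}$, for $\lambda\in\mathcal A$ and $b\in[0,1]$, be densities. Let $\Delta_0$ be $\Delta$ minus a fixed constant, and assume $\int\Delta_0^2f_{\lambda,b}\le C$.

Given labels $\lambda_c\in\mathcal A$ and signs $\xi_c$, we define a process. Take mutually independent i.i.d. sequences $U_t,U_t'$, uniform on $[0,1)$, and $\zeta_t$, standard normal. Let $c_t$ and $b_t$ be the values of $c(\cdot)$ and $b(\cdot)$ at $(U_{t-1},\dots,U_{t-q})$. Draw $X_{t-1}$ from $f_{\lambda_{c_t},b_t}$ with fresh randomness, and set
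$$
Y_t^*=ab_t\xi_{c_t}+\theta\Delta_0(X_{t-1})+\zeta_t,\qquad Y_t=\lfloor Y_t^*+U_t'-\tfrac12\rfloor+U_t .
$$

The fractional part of $Y_t$ is $U_t$, so $c_t=c(V_t)$ and $b_t=b(V_t)$. Averaging $Y_t$ over $(U_t,U_t')$ gives $Y_t^*$. Hence (1) holds, with $m(v)=ab(v)\xi_{c(v)}$ plus a constant of order $\theta$, and with $|\varepsilon_t|\le|\zeta_t|+3/2$. The conditional density of $X_{t-1}$ given $V_t=v$ is exactly $f_{\lambda_{c(v)},b(v)}$. The process is stationary, Markov and $q$-dependent.

Given the $U_t$, the integer parts of the $Y_t$ are independent. For small $\theta$, each is zero with probability at least an absolute constant $c_0>0$. Thus $c_0^q\le\pi\le1$ on $I$, and Assumption 1 holds for large $B$.

Under both priors, the pairs $(\lambda_c,\xi_c)$ are independent across cells, and $\lambda_c$ is uniform on $\mathcal A$.

- Under the *null prior*, $\theta$ is replaced by zero and $\mathbb E(\xi_c\mid\lambda_c)=w(\lambda_c)$.
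- Under the *alternative prior*, $\xi_c$ is a symmetric sign independent of $\lambda_c$.

Write $\mathbb E_\lambda$ for the uniform average over $\mathcal A$. For $\mathbf b\in[0,1]^j$, put
$$
F_{\mathbf b}=\mathbb E_\lambda\bigotimes_{i\le j}f_{\lambda,b_i},\qquad F^w_{\mathbf b}=\mathbb E_\lambda\, w(\lambda)\bigotimes_{i\le j}f_{\lambda,b_i}.
$$
Write $F$ and $F^w$ for the case $j=1$, $b_1=1$. Let $J'=\lceil1/\epsilon\rceil+2$ and $J=qJ'$.

**Lemma 5.** *Let $\theta\to0$ and $A_n\ge1$. Suppose that, for all $j\le J$ and all $\mathbf b$,*
$$
a^2\int\frac{(F^w_{\mathbf b})^2}{F_{\mathbf b}}\le\theta^2A_n,\qquad \int\frac{(aF^w-\theta\Delta_0F)^2}{F}\le\theta^2e_n^2 .
$$
*If $n\theta^2\{e_n^2+A_n(a^2+n^{-\epsilon})\}\to0$, the total variation distance between the two mixture laws of the sample tends to zero.*

*Proof.* Reveal all $U_t$ and the pairs $(X_{t-1},Y_t^*)$ for $1\le t\le n+1$. The sample is a function of these and of independent noise. The $U_t$ have the same law under both priors. Given them, both mixtures factorize over cells. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

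*Step 1: any cell with $j\le J$ visits.* Let $G_\pm$ be the $N(\pm a\mathbf b,I_j)$ densities. The null mixture in the cell has density
$$
P_0=P_*+F^w_{\mathbf b}\otimes\frac{G_+-G_-}2,\qquad\text{where}\quad P_*=F_{\mathbf b}\otimes\frac{G_++G_-}2 .
$$
Therefore
$$
H^2(P_0,P_*)\le\int\frac{(F^w_{\mathbf b})^2}{F_{\mathbf b}}\int\frac{(G_+-G_-)^2}{2(G_++G_-)}\le j\theta^2A_n ,
$$
because the last integral is at most $H^2(G_+,G_-)\le ja^2$. The alternative mixture $P_1$ is $P_*$ with each response shifted by $\theta\Delta_0$. By convexity, $H^2(P_*,P_1)\le Cj\theta^2$. Hence $H^2(P_0,P_1)\le C\theta^2A_n$.

*Step 2: a cell with one visit, at which $b_t=1$.* Under both mixtures, $X_{t-1}$ has density $F$. Condition on its value $z$, and put $u=F^w(z)/F(z)\in[-1/2,1/2]$. Under the null, the response is $a\xi+\zeta$ with $\mathbb E\xi=u$. Under the alternative, it is $a\xi'+\theta\Delta_0(z)+\zeta$ with $\xi'$ symmetric.

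Replacing $\theta\Delta_0(z)$ by $au$ moves the alternative law by at most $(au-\theta\Delta_0(z))^2/4$ in $H^2$. Let $g_0$ and $g_1$ be the null density and the modified alternative density. Then $g_0/\varphi=e^{-a^2/2}(\cosh ay+u\sinh ay)\ge1/4$. Expanding in Hermite polynomials gives
$$
H^2(g_0,g_1)\le4\int\frac{(g_0-g_1)^2}{\varphi}=4\sum_{l\ge2}\frac{a^{2l}\{\mathbb E\xi^l-\mathbb E(\xi'+u)^l\}^2}{l!}\le Ca^4u^2 .
$$
Here the terms with $l\le1$ vanish, and each bracket is at most $(1+l2^{l-1})|u|$ in absolute value. Integrating over $z$ gives $H^2(P_0,P_1)\le C\theta^2(e_n^2+a^2A_n)$.

*Step 3: counting.* For $s<t$, the event $c_s=c_t$ imposes one constraint on each of $U_{t-q},\dots,U_{t-1}$ in terms of earlier variables. It therefore has probability $h^q$, even when the two windows overlap. The expected number of times that share a cell or have $b_t<1$ is thus $O(n^{1-\epsilon})$.

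A cell with more than $J$ visits has $J'$ visits with disjoint windows. The probability that such a cell exists is at most $(n+1)^{J'}h^{q(J'-1)}\to0$.

Off this event, sum the bounds of Steps 1 and 2 over the cells, using the subadditivity of $H^2$ for product measures. The sum has expectation at most $Cn\theta^2\{e_n^2+A_n(a^2+n^{-\epsilon})\}$. Total variation is at most $H$, and the result follows. ∎

If the conditional densities also satisfy Assumption 2, the conclusion of Lemma 5 implies that $\Delta$ is undetectable along $\theta$.

### B.6 Polynomials as signed Gaussian mixtures

For $\lambda=(x,y)$, let $N_\lambda$ be the $N(x,1+y)$ density.

**Lemma 6.** *There are absolute constants $\rho\in(0,1/8]$ and $C_0>1$ with the following property. Let $k\ge1$, and let $A$ be a polynomial of degree at most $k$ with $\int A\varphi=0$ and $\int A^2\varphi\le1$. Then there is a signed measure $M$ on $\{0,\rho/(2k),\dots,\rho\}^2$, of total mass zero and total variation at most $C_0^k$, such that*
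$$
\Big\|\varphi^{-1}\int N_\lambda\,dM-A\Big\|_{L_2(\varphi)}\le2^{-k}.
$$

*Proof.* Let $\mathrm{He}_l$ be the Hermite polynomials, so that $\int\mathrm{He}_l^2\varphi=l!$. Put $g_{ij}=\mathrm{He}_{i+2j}/(i!\,j!\,2^j)$. The inequality $(i+2j)!\le3^{i+2j}i!\,(j!)^2$ gives $\|g_{ij}\|_{L_2(\varphi)}\le2^{i+j}$. Comparing moment generating functions shows that
$$
N_{(x,y)}/\varphi=\sum_{i,j\ge0}x^iy^jg_{ij}\qquad\text{for }|x|,|y|<1/2 .
$$
For $i\le1$, we have $\|g_{ij}\|_{L_2(\varphi)}\ge2^{-j}$. Hence $A=\sum c_{ij}g_{ij}$, summed over the $k$ pairs with $i\le1$ and $1\le i+2j\le k$, and $|c_{ij}|\le2^k$.

Put $L=2k$, and let $\mathcal L_u$ be the Lagrange polynomials for the nodes $u\in\{0,1/L,\dots,1\}$. The absolute values of all their coefficients sum to at most
$$
\sum_{l=0}^L\frac{2^LL^L}{l!\,(L-l)!}\le(4e)^L .
$$
Let $M_i$ give the point $\rho u$ a mass equal to $\rho^{-i}$ times the coefficient of $t^i$ in $\mathcal L_u(t)$. Then $\int t^l\,dM_i=\mathbb 1\{l=i\}$ for $l\le L$.

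Set $M=\sum c_{ij}M_i\otimes M_j$. It has mass zero. Its total variation is at most $C_0^k$, where $C_0=4(4e)^4/\rho$. On integrating the series against $M$, the terms with both indices at most $L$ give exactly $A$. The remaining terms have norm at most
$$
C_0^k\sum_{l>2k}(l+1)(2\rho)^l\le C_0^k(4\rho)^{2k}=\{64(4e)^4\rho\}^k .
$$
This is at most $2^{-k}$ for small $\rho$. ∎

## C Main proofs

### C.1 Proof for Theorem 1

Write $\theta=\theta_n$ and $\kappa_n=h^\beta+h^\gamma+N^{-1/2}+|\theta|$. Then $\kappa_n\le Cn^{-c}+|\theta|$.

*Step 1: reduction to independent training data.* By Berbee's lemma, we may treat the training triples $(Y_t,Z_t,V_t)$ as i.i.d. and independent of the evaluation sample. The cost in probability is at most $n\,\mathfrak b(\lceil\log^2n\rceil-p-q)\to0$.

The expected count in each cell is at least $cN\log n$. By Chernoff's bound, every cell has enough observations with probability tending to one. Extend the i.i.d. sequence indefinitely. The blocks are then mutually independent samples from the conditional laws given their cells.

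*Step 2: the fitted functions.* Let $M$ be the conditional mean of $\Phi_t$ given the cell of $v$. Then $F_v(M)$ is the population least squares fit of $Y_t$ on $\mathsf P(V_t)$ in that cell. Likewise, $F_{z,v}(M)=\Psi(z,v;\bar x(v))$, where $\bar x$ is the fit of $\chi(Z_t)$.

These projections reproduce polynomials and are bounded in the supremum norm. Also, $\mathbb E(Y_t\mid V_t=v)=m(v)+O(\theta)$ and $\mathbb E(\chi(Z_t)\mid V_t=v)=\tau(\eta(v))+O(\theta)$. Consequently,
$$
|F_v(M)-m(v)|\le C(h^\beta+|\theta|),\qquad|\bar x(v)-\tau(\eta(v))|\le C(h^\gamma+|\theta|).
$$
We have $N^{-(k+1)/2}=O(1/n)$. Lemmas 2 and 3 give, uniformly in $v\in I$ and for each $l$,
$$
\|\widetilde m(v)-m(v)\|_{L_l}\le C_l\kappa_n,\qquad \big\|\widetilde\Psi(z,v)-\Psi(z,v;\tau(\eta(v)))\big\|_{L_l}\le C_l\kappa_n(1+|z|)^C. \tag{C.1}
$$
Put $\widetilde u(v)=\int\widetilde\Psi(z,v)f(z\mid v)\,dz$. The same lemmas, in particular Lemma 2(iii), give
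$$
|\mathbb E\widetilde m(v)-m(v)|\le C(h^\beta+|\theta|+n^{-1}),\qquad\|\mathbb E\widetilde u(v)\|\le C(h^{r\gamma}+|\theta|+n^{-1}). \tag{C.2}
$$
Both $\widetilde m(v)$ and $\widetilde u(v)$ have variance $O(1/N)$. They are independent because they use different blocks.

*Step 3: the remainder.* Let $R_t=\widehat D_t-\{Y_t-m(V_t)\}\Psi_t$. On $\{V_t\in I\}$,
$$
R_t=\{Y_t-m(V_t)\}\{\widetilde\Psi(Z_t,V_t)-\Psi_t\}+(m-\widetilde m)(V_t)\,\widetilde\Psi(Z_t,V_t).
$$
By (C.1), $\mathbb E\|R_t\|^4\le C\kappa_n^4$. Let $\bar R$ be the mean of $R_t$ given the training data. Lemma 4, applied conditionally, gives $n_2^{-1/2}\sum_t(R_t-\bar R)=O_p(\kappa_n)$.

The term involving $\varepsilon_t$ has conditional mean zero. Therefore
$$
\bar R=O_p(|\theta|\kappa_n)+\int_I(m-\widetilde m)\,\widetilde u\,\pi\,dv .
$$
By independence and (C.2), the mean of the integral is $O(h^{\beta+r\gamma}+|\theta|\kappa_n+n^{-1})$. The integral is a sum of $K$ independent cell contributions. Its integrand has variance $O(\kappa_n^2/N)$, so each contribution has variance $O(K^{-2}\kappa_n^2/N)$. Since $KN\asymp n/\log^4n$,
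$$
\sqrt n\,\bar R=O_p\big(\sqrt n\,h^{\beta+r\gamma}+\sqrt n|\theta|\kappa_n+\kappa_n\log^2n+n^{-1/2}\big)=o_p(1+\sqrt n|\theta|).
$$

*Step 4: the leading terms.* The projection $\Pi_\eta$ is real and self-adjoint, so $\mathbb E\{\Delta(Z_t)\Psi_t\}=Q+O(\theta)$. By Lemma 4,
$$
n_2^{-1/2}\sum_t\{Y_t-m(V_t)\}\Psi_t=S_n+\sqrt{n_2}\,\theta\{Q+O(\theta)\}+O_p(\theta).
$$
Together with Step 3 and $n_2/n\to1$, this proves the expansion. The summands of $S_n$ are martingale differences, so $\mathbb E\|S_n\|^2=\mathbb E\|\varepsilon_t\Psi_t\|^2\le C$.

*Step 5: the shift does not vanish.* Suppose that $\sup_{\mathcal W}|Q|\to0$ along some sequence of laws. Along a subsequence, $\eta(\cdot)$ converges uniformly, and $\pi$ converges weak-$*$ to a function bounded below by $1/B$. The limiting $Q$ vanishes on $\mathcal W$.

This limit is the Fourier transform of a function with Gaussian tails, so it is entire and vanishes identically. Hence $\Delta\in T_{r-1}(\eta(v))$ for almost every $v$, which is a contradiction.

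Chebyshev's inequality now shows that rejecting when $\mathrm{KS}_n$ exceeds a large constant gives the required size and power. ∎

### C.2 Proof for Corollary 1

The elements $D_t=\varepsilon_t\Psi_t$ are stationary, ergodic, square integrable martingale differences. The martingale central limit theorem gives finite-dimensional convergence of $S_n$. For any orthogonal projection $\Pi$ of $\mathbb H$, we have $\mathbb E\|\Pi S_n\|^2=\mathbb E\|\Pi D_t\|^2$, which gives tightness. Theorem 1 transfers the limit to $\widehat S_n$.

Given the data, $n_2^{-1/2}\sum_t\xi_tD_t$ is Gaussian with covariance operator $n_2^{-1}\sum_tD_t\otimes D_t$. By the ergodic theorem, this operator converges in trace norm, in probability, to the covariance of $D_t$. The conditional mean squared distance from this Gaussian element to $\widehat S_n^*$ is $n_2^{-1}\sum_t\|R_t\|^2=o_p(1)$. ∎

### C.3 Proof for Theorem 2

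Use the construction of Section B.5. Choose $\epsilon$ so small that $a\delta^r\ge n^{-1/2+c'}$ for some $c'>0$ and all large $n$. This is possible because $\beta+r\gamma<q/2$.

Put $f_0=f_{\eta_0}$ and $\Delta_0=\Delta-\int\Delta f_0$. By Lemma 1(i),
$$
\Delta_0f_0=\sum_{1\le|\mathbf j|\le r}c_{\mathbf j}\,\partial^{\mathbf j}f_{\eta_0}.
$$
There is no term of order zero, since both sides must integrate to zero.

Take $\mathcal A=\{0,1/r,\dots,1\}^{\dim\eta}$ and $f_{\lambda,b}=f_{\eta_0+\delta b\lambda}$. Assumption 2(R) then holds exactly for large $n$.

The monomials of degree at most $r$ are linearly independent on $\mathcal A$. So there are functions $w_{\mathbf j}$ with $\mathbb E_\lambda w_{\mathbf j}(\lambda)\lambda^{\mathbf j'}=\mathbf j!\,\mathbb 1\{\mathbf j=\mathbf j'\}$ for all $|\mathbf j'|\le r$. Set
$$
w=\frac\theta a\sum_{1\le|\mathbf j|\le r}c_{\mathbf j}\,\delta^{-|\mathbf j|}w_{\mathbf j}.
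$$
Then $|w|\le1/2$ for large $n$, provided $|\theta|\le n^{-1/2+c}$ with $c<c'$.

For $\eta$ near $\eta_0$, each derivative of $f_\eta$ is bounded in $L_2(1/f_0)$, also after multiplication by a polynomial. Indeed, $f_0$ dominates a multiple of each of its components, and the perturbed variances stay below twice the original ones. Taylor expansion to order $r$ in $L_2(1/f_0^{\otimes j})$ gives, for $j\le J$,
$$
aF^w_{\mathbf b}=\theta\sum_{\mathbf j}c_{\mathbf j}\,\partial_x^{\mathbf j}\Big[\bigotimes_{i\le j}f_{\eta_0+b_ix}\Big]_{x=0}+O(\theta\delta).
$$
Since $0\in\mathcal A$, we have $F_{\mathbf b}\ge f_0^{\otimes j}/|\mathcal A|$. The first condition of Lemma 5 therefore holds with $A_n=C$.

For $j=1$ and $b_1=1$, the display reads $aF^w=\theta\Delta_0f_0+O(\theta\delta)$. Also, $\Delta_0(F-f_0)=O(\delta)$ in the same norm. The second condition thus holds with $e_n=C\delta$.

Finally, $n\theta^2(\delta^2+a^2+n^{-\epsilon})\to0$ when $c$ is small enough. Lemma 5 completes the proof. ∎

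### C.4 Proof for Theorem 3

Let $A=[0,\ell]^q$ with $\ell=n^{-\epsilon/q}$, and fix an integer $r$ with $\ell^{r(\gamma\wedge1)}\le1/n$. Let $\mathcal T$ be the set of all functions $\sum_{g\le G}A_gN_g$, with arbitrary Gaussian densities $N_g$ and polynomials $A_g$ of degree at most $2r$.

A nonzero difference of two members of $\mathcal T$ has at most $J_0$ real zeros, for some $J_0=J_0(G,r)$. To see this, consider a sum of polynomials of degree at most $D$ times exponentials of quadratics. Divide by the first exponential and differentiate $D+1$ times. This removes one term and leaves degrees at most $2D+1$. If the result is identically zero, the quotient was a polynomial of degree at most $D$. Otherwise, Rolle's theorem and induction on the number of terms give the bound.

Let $I_1,\dots,I_{J_0+2}$ be consecutive intervals between adjacent zeros of $\Delta$, and put
$$
\widehat g_j=\frac1{(n-q)\ell^q}\sum_{t>q}Y_t\mathbb 1_A(V_t)\mathbb 1_{I_j}(Z_t).
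$$
The summands have fourth moment $O(\ell^q)$. Lemma 4 gives $\widehat g_j-\mathbb E\widehat g_j=O_p(n^{-1/2+3\epsilon/4})$.

For $v\in A$, expand each Gaussian component to order $r$ around its parameters at $v=0$. This puts $f_{\eta(v)}$ within $O(1/n)$, in the supremum norm, of a linear subspace of $\mathcal T$ that does not depend on $v$. Hence, for some $t_0\in\mathcal T$,
$$
\mathbb E\widehat g_j=\int_{I_j}t_0+\theta s_j+O(1/n),\qquad s_j=\ell^{-q}\int_A\pi(v)\int_{I_j}\Delta f_{\eta(v)}\,dz\,dv .
$$
The $s_j$ alternate in sign, and $|s_j|\ge c$.

Reject when
$$
\inf_{t\in\mathcal T}\max_j\Big|\widehat g_j-\int_{I_j}t\Big|>n^{-1/2+7\epsilon/8}.
$$
The size tends to zero, as one sees by taking $t=t_0$.

Now let $\theta\ne0$ and $t\in\mathcal T$. The integrals $\int_{I_j}(t-t_0)$ cannot all have the strict sign of $\theta s_j$, since $t-t_0$ would then have at least $J_0+1$ zeros. For some $j$, therefore, $|\theta s_j-\int_{I_j}(t-t_0)|\ge c|\theta|$. The power tends to one when $|\theta|\ge n^{-1/2+\epsilon}$. ∎

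### C.5 Proof for Theorem 4

*(a)* Choose a real Schwartz function $\psi_0$ whose Fourier transform is supported in $\{1\le|\nu|\le2\}$ and for which $c_s=\int_0^\infty u^s\psi_0(u)\,du\ne0$. Such a function exists because the Fourier transform of $\Delta_s$ equals $s!/(i\nu)^{s+1}$ away from the origin.

Put $L=\sqrt{2B\log n}$ and $\psi(z)=L^{1/2}\psi_0(Lz)$. Every admissible mixture $f$ is uniformly bounded and Lipschitz, and has $f(0)\ge c$. Its characteristic function is bounded by $e^{-\nu^2/(2B)}$. Consequently,
$$
\Big|\int\psi f\Big|\le\frac{CL^{1/2}}n,\qquad\int\psi^2f\le C,\qquad\int\Delta_s\psi f=L^{-s-1/2}\{c_sf(0)+O(1/L)\}.
$$

Compute $\widetilde m$ as in Algorithm 1 with $\epsilon=1/2$. The first bound in (C.1) uses only Assumption 1 and the conditional moments of $Z_t$, so it holds here. Let
$$
\widehat T_n=n_2^{-1}\sum_{t>2n_0}\mathbb 1_I(V_t)\{Y_t-\widetilde m(V_t)\}\psi(Z_t).
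$$
The part involving $\varepsilon_t$ is a martingale average with variance $O(1/n)$. The remaining summands have $L_4$ norm $O(\kappa_nL^{1/2})$. By Lemma 4, their average is within $O_p(n^{-1/2}\kappa_nL^{1/2})$ of its mean given the training data. Since $\kappa_n\le Cn^{-c}+|\theta|$, the three bounds above give
$$
\widehat T_n=\theta L^{-s-1/2}\Big\{c_s\int_If_{\eta(v)}(0)\pi(v)\,dv+o_p(1)\Big\}+O_p(n^{-1/2}),
$$
uniformly over the model. Rejecting when $\sqrt n|\widehat T_n|$ exceeds a large constant detects $\Delta_s$ at the rate $n^{-1/2}L^{s+1/2}\asymp\rho_n$.

*(b)* Use Section B.5, with $\epsilon$ so small that $a\delta\ge n^{-1/2+c'}$ for some $c'>0$. Put $\Delta_0=\Delta-\int\Delta\varphi$ and $k=\lfloor c_1\log n\rfloor$.

Let $A$ be the projection of $\Delta_0$ in $L_2(\varphi)$ onto the polynomials of degree at most $k$. Apply Lemma 6 after rescaling by a constant. It gives a measure $M$ on a grid $\mathcal A$, with total variation at most $CC_0^k$ and approximation error at most $C2^{-k}$. Set
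$$
f_{\lambda,b}=(1-\delta b)\varphi+\delta bN_\lambda,\qquad w(\lambda)=\frac{\theta|\mathcal A|M(\{\lambda\})}{a\delta}.
$$
The conditional density is a mixture of $|\mathcal A|+1=O(\log^2n)$ fixed Gaussians. Its weights are $1-\delta b(v)$ and $\delta b(v)\mathbb 1\{\lambda_{c(v)}=\lambda\}$, so Assumption 2(U) holds for large $B$. The hypothesis on $\theta$ implies $|\theta|\le n^{-1/2+c_2}$ for large $n$. Thus $|w|\le1/2$ when $c_1$ and $c_2$ are small.

For $j\le J$, we have $F_{\mathbf b}\ge2^{-j}\varphi^{\otimes j}$, and $\bigotimes_if_{\lambda,b_i}=\varphi^{\otimes j}+O(\delta)$ in $L_2(1/\varphi^{\otimes j})$. Since $M$ has mass zero, the first condition of Lemma 5 holds with $A_n=CC_0^{2k}$.

Next, $aF^w=\theta\int N_\lambda\,dM$, and $\Delta_0(F-\varphi)=O(\delta)$ in $L_2(1/\varphi)$. The second condition therefore holds with $e_n=C\{d_k(\Delta)+2^{-k}+\delta\}$.

Choose $c_1$ small and then $c_2$ small. This gives
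$$
e_n^2+A_n(a^2+n^{-\epsilon})\le C\{d_k(\Delta)^2+n^{-2c_2}\},
$$
and Lemma 5 proves the general statement.

It remains to bound $d_k$. For every $\Delta$, we have $d_k(\Delta)\to0$, which rules out the rate $n^{-1/2}$. For a polynomial, $d_k$ is eventually zero. The normalized Hermite coefficients of $e^{i\nu z}$ are $(i\nu)^le^{-\nu^2/2}/\sqrt{l!}$, so $d_k=O(2^{-k})$ for a sinusoid.

Finally, for $l>s$, integration by parts gives
$$
\int\Delta_s\mathrm{He}_l\,\varphi=s!\,\mathrm{He}_{l-s-1}(0)\,\varphi(0).
$$
We have $\mathrm{He}_j(0)=0$ for odd $j$, and
$$
\frac{\mathrm{He}_{2j}(0)^2}{(2j)!}=\binom{2j}j4^{-j}\le(2j+1)^{-1/2}.
$$
The squared normalized coefficients of $\Delta_s$ are therefore $O(l^{-s-3/2})$, and $d_k(\Delta_s)=O(k^{-(2s+1)/4})$. With $k\asymp\log n$, this shows that $\Delta_s$ is undetectable along every $\theta_n=o(\rho_n)$. ∎
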